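\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\im}{\mathrm{i}}
\newcommand{\FC}{\mathrm{FC}}
\newcommand{\jb}[1]{\langle #1\rangle}

\title{On exact design-based coverage \\ for algorithmic Machine Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A Machine Learning (ML) algorithm can be tuned to give an exactly design-unbiased estimator of a finite population total. We study when interval estimation can be made exact as well, so that the coverage \emph{equals} the nominal level for every population of bounded outcomes. Under stratified sampling the answer turns on having three sample units per stratum. With three or more, however numerous the strata, the normal confidence limits can be made exact by an asymptotically negligible randomised perturbation. Unequal probabilities and arbitrary ML algorithms are allowed, and a convergent algorithm yields the limits of the oracle difference estimator. With two units per stratum, exact intervals can have root-$n$ length, but none is uniformly equivalent to the normal interval. With one, none is even uniformly consistent. For a general allocation of the sample, we give a necessary and sufficient condition for exact coverage to have no first-order cost.
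\end{abstract}

\section{Introduction}

Neyman (1934) makes the case for stratified random sampling, and proposes to report its results by confidence intervals whose validity rests on the sampling design alone. In the formulation of Neyman (1937), the coverage should equal the stated level whatever the unknown parameters may be. For a finite population, these parameters are all the outcome values.

Survey practice meets this requirement approximately. The usual interval is based on a normal approximation, which is justified in finely stratified designs as soon as two units are selected per stratum (Krewski and Rao, 1981; Bickel and Freedman, 1984). An et al.\ (2026) give an asymptotic justification for cross-fitted estimators assisted by general ML algorithms.

For point estimation, no approximation is needed. Sanguiao-Sande and Zhang (2021) obtain exact design-unbiasedness with any algorithm, by splitting the sample and Rao-Blackwellising over the splits. Zhang et al.\ (2026) introduce representative training, under which the out-of-bag errors can be used to remove the bias of a prediction estimator. They ask whether exact design-based coverage can be achieved along the same lines. Ria\~no (2026) also notes this problem as open.

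Much is known about bounded observations with a common mean. Stevens (1950) obtains exact binomial limits by randomisation. Romano and Wolf (2000) construct intervals that are conservative at each sample size and asymptotically efficient. Betting methods give short conservative intervals (Vor\'a\v{c}ek and Orabona, 2025), and Martinez-Taboada and Ramdas (2026) attain the normal limiting width in this way, also under simple random sampling without replacement (SRS). Closest to our aim is the preprint \emph{Leave-One-Out Testing by Betting} (2026), which obtains exact coverage together with asymptotically optimal width, for independent observations with a common mean.

However, a stratified sample has no common mean, and the number of unknown stratum means can be of the same order as the sample size. Nor can one remove the coverage error by estimating the successive terms of an Edgeworth expansion, since a few units per stratum do not allow unbiased estimation of the higher cumulants. It is therefore unclear whether a useful exact interval exists at all in the designs that are most common in official statistics.

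In this paper we answer three questions: (i) how normal confidence limits can be tuned to have exact coverage, (ii) which allocations of the sample allow this at no first-order cost, and (iii) whether the gain from an arbitrary ML algorithm can be retained. Our starting point is the classical idea that the power function of a similar test, minus its level, contains the null constraint as a factor (Wijsman, 1958; Linnik, 1968). We use it to turn the normal identity of Stein (1972) into an identity that holds exactly under the sampling design. We then prove that the factorisation is unavoidable, and that it uses up one sample unit in every stratum. Two more units are needed to adapt to the variance.

Section \ref{sec:limits} gives the construction, and Section \ref{sec:three} the lower bound and the main theorem. Section \ref{sec:ML} deals with ML algorithms, and Section \ref{sec:final} concludes. The proofs are in the appendices.

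\section{Exact confidence limits} \label{sec:limits}

Let $U=\{1,...,N\}$ be divided into strata $U_h$ of sizes $N_h$, for $h=1,...,H$. The outcomes $y_i$ are constants in a known interval, which we take to be $[-1,1]$. (For the need of some such restriction, see Bahadur and Savage, 1956.) The target is $Y=\sum_h Y_h$, where $Y_h=\sum_{i\in U_h}y_i$. We observe $y_i$ in a sample $s\sim p(s)$, with inclusion probabilities $\pi_i>0$. In this section, the stratum samples $s_{(h)}=s\cap U_h$ are independent. We write $\Phi$ for the standard normal distribution function, $\im$ for the imaginary unit, and $c,C$ for positive constants whose values may change from line to line.

\paragraph{Definition} Statistics $\hat\theta_u$, non-decreasing in $u\in(0,1)$, are \emph{exact limits} if
\begin{equation} \label{exact}
\Pr(Y<\hat\theta_u)=\Pr(Y\le\hat\theta_u)=u \qquad\text{for all } u\in(0,1),\ y\in[-1,1]^N .
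\end{equation}
A confidence set $\mathcal C$ is \emph{exact} at level $1-\alpha$ if $\Pr(Y\in\mathcal C)=1-\alpha$ for all $y\in[-1,1]^N$.

\medskip
Given exact limits, $[\hat\theta_{\alpha/2},\hat\theta_{1-\alpha/2}]$ is an exact interval with equal tails, and $\hat\theta_{1/2}$ is median-unbiased. We allow auxiliary randomisation. This cannot be avoided in general, since under SRS the coverage would otherwise be a multiple of $1/\binom Nn$. We also allow infinite limits, which may be truncated at $\pm(N+1)$ without affecting \eqref{exact}.

\subsection{Tuning the normal limits}

Let $\hat Y=\sum_h\hat Y_h$ and $\hat V=\sum_h\hat V_h$ be estimators of the total and of the variance, where $(\hat Y_h,\hat V_h)$ depends only on the data in stratum $h$. Let $M>0$ be a known scale, typically of order $N/\sqrt n$, and put $t_h=\hat Y_h/M$ and $v_h=\hat V_h/M^2$.

\paragraph{Definition} Stratum $h$ has \emph{defect} at most $\delta_h$ if there are statistics $m_h(\nu,\xi)$ and $\tilde m_h(\nu,\xi)$ of its data, entire in $\nu\in\mathbb C$ for each $\xi\in\mathbb R$, with two properties. First, for every population,
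\begin{equation} \label{pair}
E(\tilde m_h)=\frac{Y_h}{M}\,E(m_h).
\end{equation}
Second, the remainders $\rho_h$ and $\tilde\rho_h$ defined by
\begin{equation} \label{defect}
m_h=e^{\im\nu t_h+\im\xi v_h}(1+\rho_h),\qquad
\tilde m_h=(t_h-\im\nu v_h)m_h+e^{\im\nu t_h+\im\xi v_h}\tilde\rho_h
\end{equation}
satisfy $|\rho_h|,|\tilde\rho_h|\le\Omega^3\delta_h$ for all possible data, whenever $|\nu|,|\xi|\le\Omega$, $\Omega\ge1$ and $\Omega^3\delta_h\le1$.

\medskip
If $t_h$ were normal with known variance $v_h$, then \eqref{pair} with zero remainders would be Stein's identity for exponential functions. The defect measures how much this identity must be perturbed in order to hold under the actual design.

\begin{proposition} \label{prop:exact}
Suppose $|\hat V|\le M^2$ for all possible data, and let $\delta=\sum_h\delta_h>0$. There exist exact limits such that, for every population and every sample with $\hat V\ge0$,
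\begin{equation} \label{close}
\Pr\Big(\big|\hat\theta_u-\hat Y-\Phi^{-1}(u)\hat V^{1/2}\big|>C_u\delta^cM \;\Big|\; s\Big)\le C_u\delta^c .
\end{equation}
Here $c>0$ is an absolute constant and $C_u$ depends only on $u$.
\end{proposition}

The limits are given explicitly by \eqref{K} and \eqref{limit} in Appendix \ref{app:proof}. They use a single uniform random number, to which the probability in \eqref{close} refers. It remains to bound the defects.

\subsection{Small strata with arbitrary designs}

Fix $0<\gamma\le1$. We say that the design in stratum $h$ has \emph{order} $k\in\{1,2,3\}$ if
\[
\Pr(i\in s\mid T\subset s)\ge\gamma\pi_i \qquad\text{for all } T\subset U_h \text{ with } |T|<k,\text{ and all } i\in U_h .
\]
Thus, the inclusion probabilities up to order $k$ are positive and not too small. Let $b_h=M^{-1}\max_s\sum_{i\in s_{(h)}}\pi_i^{-1}$, where the maximum is over the possible samples.

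\begin{lemma} \label{lem:small}
Let $\hat Y_h=\sum_{i\in s_{(h)}}\omega_i(s_{(h)})y_i$ be unbiased, with $|\omega_i|\le C_0/\pi_i$, and let $|v_h|\le C_0b_h^2$. Suppose the design has order $k$ and, if $k=3$, that $\hat V_h$ is unbiased for the variance of $\hat Y_h$. Then the defect is at most $Cb_h^k$, where $C$ depends only on $(\gamma,C_0)$.
\end{lemma}

The Horvitz-Thompson estimators of the total and the variance satisfy these conditions for designs of order 3. Taking $M$ such that $C_0\sum_hb_h^2=1$, we obtain the following.

\begin{coro} \label{cor:small}
If all the stratum designs have order 3, then Proposition \ref{prop:exact} holds for the Horvitz-Thompson estimators with $\delta\le C\max_hb_h$.
\end{coro}

Nothing else is required of the designs inside the strata, which may involve clusters and several stages. In this sense, third-order inclusion probabilities serve exact interval estimation as those of first and second order serve point and variance estimation.

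\subsection{Strata of any size}

To allow an arbitrary allocation, consider stratified \emph{conditional Poisson sampling (CPS)}, studied by H\'ajek (1964). Here $s_{(h)}$ has a fixed size $n_h\ge1$ and probability proportional to $\prod_{i\in s_{(h)}}a_i$, for known $a_i\in[1,\Gamma]$. Stratified SRS is the case $\Gamma=1$. Under CPS, constants may depend on $\Gamma$.

Let $r_i=y_i/a_i$ and $W_h=\sum_{j\in U_h\setminus s}a_j$. Let $\bar r_h$ and $\bar a_h$ be the means over $s_{(h)}$. We use the prediction estimator
\begin{equation} \label{Yh}
\hat Y_h=\sum_{i\in s_{(h)}}y_i+W_h\bar r_h ,
\end{equation}
which is a delete-one Rao-Blackwell estimator in the sense of Sanguiao-Sande and Zhang (2021). For $n_h\ge3$, let
\begin{equation} \label{Vh}
\hat V_h=\frac{W_h}{n_h(n_h-1)}\sum_{i\in s_{(h)}}(r_i-\bar r_h)^2\Big\{W_h+n_ha_i+\frac{n_h}{n_h-2}(a_i-\bar a_h)\Big\}.
\end{equation}
Under SRS, \eqref{Yh} and \eqref{Vh} are the textbook estimators. The term in braces is at least $N_h-3(\Gamma-1)$, so that \eqref{Vh} is a non-negative quadratic form if $N_h\ge3(\Gamma-1)$. For $n_h\le2$, let $\hat V_h$ be any statistic of the stratum with values in $[0,CN_h^2]$. In all cases $|\hat V_h|\le CN_h^2/n_h$.

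\begin{lemma} \label{lem:CPS}
Under CPS, \eqref{Yh} is unbiased for $Y_h$, and \eqref{Vh} is unbiased for its variance. If $w_h=N_h/(n_hM)\le1$, the defect is at most
\[
Cw_h\ \text{ if } n_h=1,\qquad Cw_h^2\ \text{ if } n_h=2,\qquad Cn_hw_h^{7/3}\ \text{ if } n_h\ge3 .
\]
\end{lemma}

\section{Three units per stratum} \label{sec:three}

From now on, let $n=\sum_hn_h$ and
\[
M^2=\sum_h\frac{N_h^2}{n_h},\qquad w_h=\frac{N_h}{n_hM},\qquad D_1=\sum_{h:\,n_h=1}w_h,\qquad D_2=\sum_{h:\,n_h=2}w_h^2 .
\]
Then $\sum_hn_hw_h^2=1$, and $w_{\max}=\max_hw_h$ is small when no single sample unit dominates. Under CPS, we can apply Proposition \ref{prop:exact} with a constant multiple of $M$ as the scale, and Lemma \ref{lem:CPS} gives
\begin{equation} \label{delta}
\delta\le C\big(D_1+D_2+w_{\max}^{1/3}\big).
\end{equation}
We now show that no method can dispense with the first two terms.

\subsection{False coverage of exact confidence sets}

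Following Neyman (1937), we judge a confidence set by its probability of covering a false value. Let
\[
\FC(\ell)=\sup\big\{\Pr(0\in\mathcal C): y\in[-1,1]^N,\ Y\ge\ell M\big\}.
\]
The set $\mathcal C$ may depend in any measurable way on the sample data, on known features of the population and on auxiliary randomisation. In particular, it may use any ML algorithm and any training-test splits.

\begin{proposition} \label{prop:lower}
Consider any design that selects at most $n_h\ge1$ units from $U_h$, where $N_h\ge4n_h$ for all $h$. Let $\mathcal C$ be exact at level $1-\alpha$. For $2\le\ell\le1/(4w_{\max})$, we have
\begin{gather}
\FC(\ell)\ge(1-\alpha)\frac{D_1}{4\ell+D_1}, \label{low1}\\
\FC(\ell/2)\ge\frac{1-\alpha}{5}\sum_{h:\,n_h\ge2}\Big(\frac{w_h}{5\ell}\Big)^{n_h}-Ce^{-\ell^2/2}, \label{low2}
\end{gather}
where $C$ is an absolute constant.
\end{proposition}

The strata need not be sampled independently here. Notice that the bounds are caused by the requirement of equality. Under stratified SRS, the conservative interval given by the inequality of Hoeffding (1963) has $\FC(\ell)\le C_\alpha e^{-c\ell^2}$ for every allocation.

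\subsection{Necessary and sufficient conditions}

\begin{theorem} \label{thm:main}
Consider a sequence of stratified CPS designs with fixed $\Gamma$, with $N_h\ge4\Gamma n_h$ for all $h$, and with $w_{\max}\to0$. Fix $\alpha\in(0,1)$.
\begin{enumerate}[label=(\alph*),leftmargin=8mm]
\item The following statements are equivalent.
\begin{enumerate}[label=(\roman*),leftmargin=8mm]
\item $D_1+D_2\to0$.
\item There are exact limits with $\hat\theta_u=\hat Y+\Phi^{-1}(u)\hat V^{1/2}+o_p(M)$ for each $u$, uniformly over the populations.
\item There are exact confidence sets of level $1-\alpha$ for which the upper limit of $\FC(\ell)$ along the sequence is $o(\ell^{-2})$ as $\ell\to\infty$.
\end{enumerate}
\item $D_1$ is bounded if and only if, for every $\epsilon>0$, there are $\ell<\infty$ and exact intervals of level $1-\alpha$ that lie within $Y\pm\ell M$ with probability at least $1-\epsilon$, for all populations and all designs of the sequence.
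\end{enumerate}
\end{theorem}

No condition is placed on the number of strata, and small and large strata may be mixed. When the variance is of its usual order $M^2$, the perturbation in (ii) is negligible compared to the standard error. Statement (iii) shows that, if (i) fails, the difficulty cannot be removed by choosing another estimator.

\begin{example}
Let the strata have a common size of at least $4k$, and let $k$ units be taken from each by SRS. Then $M=N/\sqrt n$ and $w_h=n^{-1/2}$. Let $H\to\infty$.
\begin{itemize}[leftmargin=6mm]
\item If $k=1$, then $D_1=\sqrt n$. Take $\ell=\sqrt n/4$ in \eqref{low1}. Over the populations with mean at least $1/4$, the worst-case probability that an exact interval covers $0$ is at least $(1-\alpha)/2$, however large the sample.
\item If $k=2$, then $D_1=0$ and $D_2=1/2$. Root-$n$ length is attainable in the sense of (b). But $\FC(\ell/2)\ge(1-\alpha)/(250\ell^2)-Ce^{-\ell^2/2}$ for every exact interval, whereas the false coverage of the normal interval has a Gaussian tail.
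\item If $k\ge3$, then $D_1=D_2=0$. There are exact limits that differ from the normal limits by $O_p(n^{-c}N/\sqrt n)$.
\end{itemize}
\end{example}

\section{Exact coverage with ML algorithms} \label{sec:ML}

Let $x_i$ be a known feature vector for each $i\in U$. Let $\mu(x,s_1)$ be any predictor trained on $s_1\subset s$, truncated to $[-1,1]$. We condition on any random seed that the algorithm uses. Under stratified CPS, let $s_1$ consist of an SRS of $n_{1h}<n_h$ units from each $s_{(h)}$, where the sizes are chosen independently of $s$. This is a $pq$-design in the sense of Zhang et al.\ (2026), with test set $s_2=s\setminus s_1$.

Given $s_1$, the test set is a stratified CPS sample from $U\setminus s_1$ with the same $a_i$, and the errors $e_i=y_i-\mu(x_i,s_1)$ are constants. We apply Proposition \ref{prop:exact} to $e_i/2$, using \eqref{Yh} and \eqref{Vh} on the test set, with $\hat V_h=0$ where there are fewer than three test units. We then double the limits and add $\sum_{i\in s_1}y_i+\sum_{i\notin s_1}\mu(x_i,s_1)$. The corresponding point estimator is the prediction estimator tuned by the out-of-bag errors in each stratum.

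For constants $\mu_i^*\in[-1,1]$, let $\hat Y^*$ be $\sum_{i\in U}\mu_i^*$ plus the estimator \eqref{Yh} of the total of $y_i-\mu_i^*$, based on the \emph{whole} sample. Let $\hat V^*$ be its variance estimator by \eqref{Vh}. These are the estimators of an oracle who knows $\mu^*$ and spends no data on training.

\begin{coro} \label{cor:ML}
The limits above are exact for every ML algorithm. Suppose, in the setting of Theorem \ref{thm:main}, that all $n_h\ge3$, and that the $n_{1h}$ are independent unbiased random roundings of $\lambda n_h$, where $\lambda\to0$. If
\begin{equation} \label{learn}
\sum_h\frac{N_h}{n_h}\sum_{i\in U_h\setminus s_1}\big(\mu(x_i,s_1)-\mu_i^*\big)^2=o_p(M^2),
\end{equation}
then $\hat\theta_u=\hat Y^*+\Phi^{-1}(u)(\hat V^*)^{1/2}+o_p(M)$ for every $u$.
\end{coro}

Under proportional allocation, \eqref{learn} says that the mean squared distance between $\mu$ and $\mu^*$ tends to zero. No rate is required, $\mu^*$ need not be a true model, and $\lambda$ may vanish arbitrarily slowly. If \eqref{learn} fails, the coverage is still exact.

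\section{Summary and topics for future study} \label{sec:final}

Exact design-based coverage is possible with any ML algorithm. Under stratified SRS or CPS, it has no first-order cost precisely when the strata with one or two sample units are negligible, in the sense that $D_1+D_2\to0$. The familiar design with two units per stratum supports unbiased variance estimation and asymptotic coverage, but falls one unit short of this.

Our positive results are existence results. The construction is explicit, but we have not optimised its constants or studied it numerically, and we do not claim that it performs well at moderate sample sizes. Finding the best exponent in \eqref{close} is one open problem. Another is to let a fixed fraction of the sample serve for both training and testing, as in cross-fitting. A third is to determine the shortest exact intervals with two units per stratum.

\appendix
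\section{Proofs} \label{app:proof}

Proposition \ref{prop:exact}.
\begin{proof}
Let $\chi\sim\mathrm{Unif}(0,1)$ be independent of $s$. We choose absolute constants $c_0\le1/20$ and then $\delta_0$ below. If $\delta>\delta_0$, let $\hat\theta_u=\infty$ when $\chi\le u$ and $\hat\theta_u=-\infty$ otherwise. These limits are exact, and \eqref{close} is vacuous for large $C_u$.

Suppose $\delta\le\delta_0$. Put $J=\lfloor\delta^{-1/5}\rfloor$ and $\varepsilon=\delta^{c_0}$, so that $J^3\delta\le1$ and $J\ge1+1/\varepsilon$. We use the notation of Appendix \ref{app:kernel}. In particular, $L$ denotes quantities of the form $C\varepsilon^{-C}$, where $C$ is absolute and does not depend on $c_0$. For a candidate total $\theta$, let $t=(\hat Y-\theta)/M$. Let $v=\hat V/M^2\in[-1,1]$.

\emph{Step 1: an exact identity.} Let
\[
Z(\nu,\xi,\theta)=e^{-\im\nu\theta/M}\Big\{\sum_h\tilde m_h\prod_{h'\ne h}m_{h'}-\frac\theta M\prod_hm_h\Big\}.
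\]
By independence and \eqref{pair}, $E(Z)=e^{-\im\nu\theta/M}M^{-1}(Y-\theta)\prod_hE(m_h)$, which is zero at $\theta=Y$. By \eqref{defect},
\[
Z=e^{\im\nu t+\im\xi v}\big\{(t-\im\nu v)(1+\rho)+\tilde\rho\big\},
\]
where $1+\rho=\prod_h(1+\rho_h)$ and $\tilde\rho=\sum_h\tilde\rho_h\prod_{h'\ne h}(1+\rho_{h'})$. Both $\rho$ and $\tilde\rho$ are free of $\theta$, entire in $\nu$, and bounded by $3J^3\delta$ for $|\nu|,|\xi|\le J$.

\emph{Step 2: localising the variance.} Let $\Lambda(x)=(2\pi)^{-1}\sum_{|j|<J}(1-|j|/J)e^{\im jx}$ be the Fej\'er kernel. Then $\Lambda(v-\tau)$ is a probability density in $\tau\in[-\pi,\pi]$. Since $\Lambda(x)\le C\min\{J,1/(Jx^2)\}$ for $|x|\le\pi+1$, we have
\begin{equation} \label{fejer}
\int_{-\pi}^\pi|\tau-v|\Lambda(v-\tau)\,d\tau\le CJ^{-1/2}\le C\delta^{1/10}.
\end{equation}
Let $Z_\tau(\nu,\theta)=(2\pi)^{-1}\sum_{|j|<J}(1-|j|/J)e^{-\im j\tau}Z(\nu,j,\theta)$. Writing $t-\im\nu v=t-\im\nu\tau+\im\nu(\tau-v)$, we obtain
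\begin{equation} \label{Ztau}
Z_\tau(\nu,\theta)=e^{\im\nu t}\big\{\Lambda(v-\tau)(t-\im\nu\tau)+tf_\tau(\nu)+g_\tau(\nu)\big\},
\end{equation}
where $f_\tau$ and $g_\tau$ are entire and free of $\theta$. On the disc $|\nu|\le1+1/\varepsilon$ they are bounded by
\[
\eta_\tau=C\varepsilon^{-1}\big\{J^4\delta+|\tau-v|\Lambda(v-\tau)\big\},\qquad\text{where}\quad \eta=\int_{-\pi}^\pi\eta_\tau\,d\tau\le C\varepsilon^{-1}\delta^{1/10}.
\]

\emph{Step 3: a statistic with expectation $u$.} Let $\tau_\pm=\max(\pm\tau,0)$ and $z_\tau=F_{\tau_+}^{-1}(u)$. Let $\sigma(\lambda)=\tau_+-\lambda^2\tau$, which runs from $\tau_+$ to $\tau_-$ as $\lambda$ runs from 0 to 1. Define
\begin{equation} \label{K}
K(u,\theta)=u+\frac{1-\varepsilon}{2\pi}\,\mathrm{Re}\int_{-\pi}^\pi\!\int_0^1\!\int_{\mathbb R}\hat\kappa_{\sigma(\lambda)}(\omega)e^{\im\omega z_\tau}Z_\tau(\lambda\omega,\theta)\,d\omega\,d\lambda\,d\tau .
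\end{equation}
By Step 1, $E\{K(u,Y)\}=u$ for every population. Since $\partial_\sigma F_\sigma=\kappa_\sigma'/2$,
\[
\frac1{2\pi}\int\hat\kappa_{\sigma(\lambda)}(\omega)e^{\im\omega(z+\lambda t)}(t-\im\lambda\omega\tau)\,d\omega=\frac d{d\lambda}F_{\sigma(\lambda)}(z+\lambda t).
\]
Inserting \eqref{Ztau} in \eqref{K} therefore gives
\begin{gather}
K=\varepsilon u+(1-\varepsilon)\Big\{K_0+\int_{-\pi}^\pi R_\tau(t,z_\tau)\,d\tau\Big\}, \label{Kdec}\\
K_0=\int_{-\pi}^\pi\Lambda(v-\tau)F_{\tau_-}(z_\tau+t)\,d\tau . \notag
\end{gather}
Here $R_\tau=\mathrm{Re}(tI_{\psi_1}+I_{\psi_2})$, with $(\psi_1,\psi_2)=e^{(\tau\nu^2-\tau_+\omega^2)/2}\big(f_\tau(\nu),g_\tau(\nu)\big)$. The exponent is non-positive for real $|\nu|\le|\omega|$. By Cauchy's estimates, $\|\psi_1\|_4+\|\psi_2\|_4\le L\eta_\tau$.

\emph{Step 4: monotonicity.} Let $P=\jb{z_0+t}^{-2}$ and $P_0=\jb{z_0}^{-2}$. By Lemma \ref{lem:kernel}(a), $|z_\tau-z_0|\le L$. Hence $\jb{z_\tau+t}^{-2}$ and $\kappa_{\tau_-}(z_\tau+t)$ are within a factor $L$ of $P$. Likewise, $\jb{z_\tau}^2$ and $\partial_uz_\tau=1/\kappa_{\tau_+}(z_\tau)$ are within a factor $L$ of $1/P_0$. Lemma \ref{lem:kernel}(b) and \eqref{Kdec} now give, for all data and all $(u,\theta)$,
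\begin{gather*}
\partial_tK\ge(1-\varepsilon)(L^{-1}-L\eta)P,\qquad |K-K_0|\le\varepsilon+L\eta,\\
\partial_uK\ge\varepsilon-L\eta+(1-\varepsilon)(L^{-1}-L\eta)P/P_0 .
\end{gather*}
Choose $c_0$, and then $\delta_0$, so small that $L\eta<\min(\varepsilon,L^{-1})$. Then $K$ is continuous, strictly decreasing in $\theta$ and increasing in $u$, and $|K-K_0|\le2\varepsilon$. As $u\to0$ or $u\to1$, we have $z_\tau\to-\infty$ or $z_\tau\to\infty$, so that $K\to0$ or $K\to1$ by dominated convergence. Thus $0<K<1$. Define
\begin{equation} \label{limit}
\hat\theta_u=\sup\{\theta:K(u,\theta)\ge\chi\},\qquad \sup\emptyset=-\infty .
\end{equation}
These limits are non-decreasing in $u$, and $\Pr(\theta<\hat\theta_u\mid s)=\Pr(\theta\le\hat\theta_u\mid s)=K(u,\theta)$. Taking expectations at $\theta=Y$ proves \eqref{exact}.

\emph{Step 5: distance from the normal limits.} Let $v\ge0$. By enlarging $C_u$, we may assume that $\varepsilon$ is small depending on $u$. Given the data, let $\tau$ have density $\Lambda(v-\tau)$, independently of $(X,G)$. Then $K_0(u,\theta)$ is the probability that
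\[
\theta\le\hat Y+M\big(z_\tau-\varepsilon X-\sqrt{\tau_-}\,G\big).
\]
Since $\Pr(|\varepsilon X|>\sqrt\varepsilon)\le C\sqrt\varepsilon$, the quantile $z_\tau$ lies between the two numbers $\sqrt{\tau_+}\,\Phi^{-1}(u\pm C\sqrt\varepsilon)\pm\sqrt\varepsilon$. By \eqref{fejer}, outside an event of probability $C\sqrt\varepsilon$ we have $|\tau-v|\le\varepsilon$, $|\varepsilon X|\le\sqrt\varepsilon$ and $|G|\le\varepsilon^{-1/4}$. The term in parentheses is then within $C_u\varepsilon^{1/4}$ of $\Phi^{-1}(u)\sqrt v$. As $|K-K_0|\le2\varepsilon$ for all $\theta$, we obtain \eqref{close} with $c=c_0/4$.
\end{proof}

\noindent
Lemma \ref{lem:small}.
\begin{proof}
Drop the index $h$ and let $\vartheta=Y_h/M$. Let $\pi_{ij}$ and $\pi_{ijl}$ be the joint inclusion probabilities, with repeated indices allowed. Let $Q_{ij}=E\{\omega_i\omega_j\mathbb I(i,j\in s)\}$, so that $|Q_{ij}|\le C\pi_{ij}/(\pi_i\pi_j)$. With sums over the stratum sample, put
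\[
S_2=\sum_{i,j}\frac{y_iy_j}{M^2\pi_{ij}},\qquad S_3=\sum_{i,j,l}\frac{y_iy_jy_l}{M^3\pi_{ijl}},\qquad S_3'=\sum_{i,j,l}\frac{Q_{ij}y_iy_jy_l}{M^3\pi_{ijl}} .
\]
For $k\ge2$, we have $E(S_2)=\vartheta^2$ and $|S_2|\le Cb^2$. For $k=3$, we have $E(S_3)=\vartheta^3$ and $E(S_3')=\vartheta E(t^2)$. Both statistics are bounded by $Cb^3$, because $\pi_{ijl}\ge\gamma\pi_{ij}\pi_l$. Take
\[
\begin{array}{lll}
k=1: & m=1, & \tilde m=t,\\[2pt]
k=2: & m=1+\im\nu t, & \tilde m=t+\im\nu S_2,\\[2pt]
k=3: & m=1+\im\nu t-\tfrac12\nu^2t^2+\im\xi v, & \tilde m=t+\im\nu(t^2-v)-\tfrac12\nu^2S_3'+\im\xi(S_3'-S_3).
\end{array}
\]
Then \eqref{pair} holds term by term, using $E(v)=E(t^2)-\vartheta^2$ for $k=3$.

If $\Omega^3Cb^k\le1$ with $C\ge1$, then $\Omega b\le1$. Hence $|\nu t|\le C\Omega b$ and $|\xi v|\le C\Omega^2b^2$ are bounded, and Taylor's formula gives $m-e^{\im\nu t+\im\xi v}=O(\Omega^kb^k)$. Direct multiplication shows that $\tilde m-(t-\im\nu v)m$ is $O(\Omega b^2)$ for $k\le2$. For $k=3$, the terms $t+\im\nu t^2-\im\nu v$ cancel and it is $O(\Omega^2b^3)$. This gives the required bounds in \eqref{defect}.
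\end{proof}

\noindent
Lemma \ref{lem:CPS}.
\begin{proof}
Drop the index $h$. Let $i$ be uniform in $s$ and $s'=s\setminus\{i\}$, and write $E_q$ for the average over $i$. Given $s'$, the unit $i$ is drawn from outside $s'$ with probability $a_i/W'$, where $W'=\sum_{j\notin s'}a_j=W+a_i$. Hence
\[
B=\sum_{j\in s'}y_j+W'r_i=\hat Y+Wd_i,\qquad d_i=r_i-\bar r,
\]
satisfies $E(B\mid s')=Y$ and $E_q(B)=\hat Y$. Thus $\hat Y$ is unbiased.

Let $n\ge3$, and let $\mathrm{cv}(\cdot)$ be the sample covariance of $(a_j,r_j)$ over a set, with divisor equal to its size minus one. Consider the following statistic of $s'$ alone:
\begin{align*}
A&=\sum_{j\in s'}y_j+\frac{W'}{n-1}\sum_{j\in s'}r_j+\mathrm{cv}(s')\\
&=\hat Y-\frac{d_i}{n-1}\Big\{W+na_i+\frac n{n-2}(a_i-\bar a)\Big\}+\frac{n-1}{n-2}\,\mathrm{cv}(s).
\end{align*}
Since $\sum_sd_i=0$ and $\sum_sa_id_i=(n-1)\mathrm{cv}(s)$, we have $E_q(A)=\hat Y$ and $\mathrm{Cov}_q(A,B)=-\hat V$. Also $\mathrm{Cov}(A,B)=0$, because $E(B\mid s')$ is constant. The law of total covariance gives $E(\hat V)=\mathrm{Var}(\hat Y)$.

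Exchanging two units changes a sample probability by a factor of at most $\Gamma$. Hence $n/(\Gamma N)\le\pi_i\le\Gamma n/N$. Given $T\subset s$, the rest of the sample is again CPS. It follows that the design has order $k=\min(n,3)$ with $\gamma=1/(3\Gamma^2)$, and that $nw\le b\le\Gamma nw$. The weights $1+W/(na_i)$ in \eqref{Yh} are at most $C/\pi_i$. Lemma \ref{lem:small} therefore bounds the defect by $C(nw)^k$, which settles $n\le2$.

For $n\ge3$ we obtain a second bound. Let $V'$ be the formula \eqref{Vh} with $(a_i,r_i)$ replaced by $(1,0)$ for the deleted unit, and with $W$ replaced by $W'-1$. It is a statistic of $s'$. The replacement changes $W$ by $O(1)$. For $j\ne i$, it changes $d_j$ by $O(1/n)$ and the term in braces by $O(1)$. As $W$ and all the braces are $O(N)$, we have
\[
|V'-\hat V|\le Cw^2M^2,\qquad |A-\hat Y|\le CwM,\qquad |B-\hat Y|\le CnwM .
\]
Take
\[
m=E_q\big(e^{\im\nu A/M+\im\xi V'/M^2}\big),\qquad \tilde m=E_q\big(M^{-1}Be^{\im\nu A/M+\im\xi V'/M^2}\big).
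\]
Conditioning on $s'$ gives \eqref{pair}. Let $\zeta=\im\nu(A-\hat Y)/M+\im\xi(V'-\hat V)/M^2$. If $\Omega w\le1$, then $e^\zeta=1+\im\nu(A-\hat Y)/M+O(\Omega^2w^2)$. Using $|v|\le Cnw^2$, we obtain
\begin{gather*}
\rho=E_q(e^\zeta)-1=O(\Omega^2w^2),\\
\tilde\rho=E_q\big[\{(B-\hat Y)/M+\im\nu v\}e^\zeta\big]=-\im\nu v+\im\nu v+O(\Omega^2nw^3).
\end{gather*}
Thus the defect is also at most $C(w^2+nw^3)$. Use the better of the two constructions, and note that $\min\{(nw)^3,w^2\}\le\{(nw)^3\}^{1/3}(w^2)^{2/3}=nw^{7/3}$.
\end{proof}

\noindent
Proposition \ref{prop:lower}.
\begin{proof}
\emph{Step 1: smoothing.} Let $\beta=1-\alpha$, and write $\Pr(0\in\mathcal C)=\sum_sp(s)\phi_s(y_s)$, where $y_s=(y_i)_{i\in s}$ and $0\le\phi_s\le1$. Let $\zeta_1,...,\zeta_N$ be independent, with a fixed $C^\infty$ density supported in $[-1/8,1/8]$ and of finite Fisher information. Let $\eta_i=\zeta_i-N^{-1}\sum_j\zeta_j$. On $Q=(-3/4,3/4)^N$ define
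\[
\Pi(y)=\sum_sp(s)E\{\phi_s(y_s+\eta_s)\}.
\]
Since $|s|<N$, the linear map $\zeta\mapsto\eta_s$ is onto. So $\eta_s$ has a smooth compactly supported density, and each term of $\Pi$ is smooth. The perturbation leaves the total unchanged. With $z=Y/M$, we therefore have $\Pi(y)=\beta$ when $z=0$, and $0\le\Pi(y)\le\FC(z)$ when $z>0$.

By Lemma \ref{lem:divide}, $g(y)=\{\beta-\Pi(y)\}/z$ extends smoothly to $Q$, and
\begin{equation} \label{degree}
\partial_Tg\equiv0\qquad\text{for all } T\subset U_h \text{ with } |T|=n_h .
\end{equation}

\emph{Step 2: $|g|\le C$ on $[-1/2,1/2]^N$.} This is clear for $|z|\ge1$. Otherwise, let $d_i=w_h$ for $i\in U_h$, so that $\sum_Ud_i=M$ and $\sum_sd_i^2\le1$. The point $y-zd$ has total zero, and lies in $Q$ because $w_{\max}\le1/8$.

For a given $s$, let $d_i'=d_i$ on $s$ and $d_i'=-\sum_sd_j/(N-|s|)$ elsewhere. Then $\sum_Ud_i'=0$ and $\|d'\|^2\le2$. Shifting $y$ along $d$ has the same effect on $y_s+\eta_s$ as shifting $\zeta$ along $d'$. By the Cauchy-Schwarz inequality applied to the score of $\zeta$, the derivative of $E\{\phi_s(y_s+\eta_s)\}$ along $d$ is bounded by $C\|d'\|$. Hence $|\Pi(y)-\beta|\le C|z|$, as required.

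\emph{Step 3: proof of \eqref{low1}.} Let $y^0=\ell d$, for which $z=\ell$. Obtain $y^1$ by adding $1/4$ to all the outcomes in the strata with $n_h=1$. It has $z=\ell+D_1/4$. By \eqref{degree},
\[
\frac{\beta-\Pi(y^0)}\ell=g(y^0)=g(y^1)\le\frac\beta{\ell+D_1/4},
\]
which gives \eqref{low1}.

\emph{Step 4: proof of \eqref{low2}.} We use the standard device of two mixtures with matching lower-order marginals. In each stratum with $n_h\ge2$, choose $n_h$ disjoint groups of $\lfloor N_h/n_h\rfloor$ units. Starting from $y^0$, subtract $\sigma_{hj}/4$ from the outcomes in the $j$th group, where $\sigma_{hj}=\pm1$. Under $E_+$ or $E_-$, let the signs be independent between strata, and uniform subject to $\prod_j\sigma_{hj}=1$ or $\prod_j\sigma_{hj}=-1$, respectively.

By \eqref{degree}, the mixed derivative of $g$ along the indicator vectors of the $n_h$ groups is zero. So is the corresponding mixed difference, which means that the two parities give the same average of $g$. Changing the parity in one stratum at a time, we obtain $E_+(g)=E_-(g)$.

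Here $z=\ell-S$, where $S=\sum_hc_h\sum_j\sigma_{hj}$ and $c_h=\lfloor N_h/n_h\rfloor/(4M)\in[w_h/5,w_h/4]$. Sums and products are now over the strata with $n_h\ge2$. For $\lambda\ge0$,
\begin{equation} \label{mgf}
E_\pm(e^{\lambda S})=\prod_h\big\{\cosh^{n_h}(\lambda c_h)\pm\sinh^{n_h}(\lambda c_h)\big\}\le\prod_he^{n_h\lambda^2c_h^2}\le e^{\lambda^2/16},
\end{equation}
using $\cosh x\le e^{x^2/2}$ and $1+\tanh^{n_h}x\le e^{x^2}$. Expanding the products also gives $E_+(e^{\lambda S})-E_-(e^{\lambda S})\ge2\sum_h(\lambda c_h)^{n_h}$.

Let $\Psi(z)=\int_0^\ell e^{-\lambda z}d\lambda=(1-e^{-\ell z})/z$. Retaining only $\lambda\in[1/\ell,2/\ell]$, and using $e^{-1}-e^{-2}>1/5$, we have
\begin{equation} \label{gap}
E_+(\Psi)-E_-(\Psi)\ge\frac2{5\ell}\sum_h(c_h/\ell)^{n_h}.
\end{equation}
On the event $z\ge\ell/2$,
\[
-\frac2\ell\FC(\ell/2)\le g-\beta\Psi=\frac{\beta e^{-\ell z}-\Pi}z\le\frac2\ell e^{-\ell^2/2}.
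\]
On its complement, $|g-\beta\Psi|\le C+\ell(1+e^{-\ell z})$ by Step 2. Under either mixture, \eqref{mgf} gives $\Pr(z<\ell/2)\le e^{-\ell^2}$ and $E_\pm(e^{-\ell z})\le e^{-15\ell^2/16}$. So the complement contributes at most $Ce^{-\ell^2/2}/\ell$ to $E_\pm|g-\beta\Psi|$. Hence
\[
\beta\{E_+(\Psi)-E_-(\Psi)\}=E_-(g-\beta\Psi)-E_+(g-\beta\Psi)\le\frac2\ell\big\{\FC(\ell/2)+Ce^{-\ell^2/2}\big\}.
\]
Together with \eqref{gap}, this is \eqref{low2}.
\end{proof}

\noindent
Theorem \ref{thm:main}.
\begin{proof}
We have $0\le\hat V\le CM^2$. Thus (i) implies (ii), by Proposition \ref{prop:exact} and \eqref{delta}.

Assume (ii). Write $\hat Y-Y=(\hat Y'-Y')+(\hat Y''-Y'')$, where the first part is from the strata with $n_h\ge3$. The second part is a sum of independent centred terms bounded by $CN_h$, with $\sum N_h^2\le2M^2$. Hoeffding's inequality gives $\Pr(Y''-\hat Y''>xM)\le e^{-cx^2}$ for $x>0$.

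The strata in the first part have total defect $O(w_{\max}^{1/3})$ on the scale $CM$. By Proposition \ref{prop:exact}, there is an exact limit for $Y'$ at $u=\Phi(x)$, which is at most $\hat Y'+(Cx+1)M$ with probability tending uniformly to one. Hence
\[
\limsup\ \sup_y\ \Pr\{Y'-\hat Y'>(Cx+1)M\}\le1-\Phi(x).
\]
Now, by (ii), $\hat\theta_{\alpha/2}\ge\hat Y-C_\alpha M$ with probability tending uniformly to one. On this event, the interval $[\hat\theta_{\alpha/2},\hat\theta_{1-\alpha/2}]$ can contain $0\le Y-\ell M$ only if $Y-\hat Y\ge(\ell-C_\alpha)M$. So $\limsup\FC(\ell)\le e^{-c\ell^2}$ for large $\ell$, which gives (iii).

Assume (iii). For each fixed $\ell\ge2$, Proposition \ref{prop:lower} applies far enough along the sequence. Take upper limits and let $\ell\to\infty$. Then \eqref{low1} forces $D_1\to0$. The right-hand side of \eqref{low2} is at least $(1-\alpha)D_2/(125\ell^2)-Ce^{-\ell^2/2}$, which forces $D_2\to0$. This proves (a).

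For (b), let $D_1$ be bounded. Apply Proposition \ref{prop:exact} on the scale $\ell_0M$, with $\ell_0$ a large constant. Lemma \ref{lem:CPS} gives $\delta\le C(D_1/\ell_0+1/\ell_0^2)$. So the probability in \eqref{close} can be made less than $\epsilon/3$ at both ends of the interval. Since $\hat V\le CM^2$ and $\mathrm{Var}(\hat Y)\le CM^2$, Chebyshev's inequality supplies $\ell$.

Conversely, take $\epsilon=(1-\alpha)/2$. The stated property gives $\FC(\ell+2)\le\epsilon$. By \eqref{low1}, $D_1\le4(\ell+2)$ far enough along the sequence.
\end{proof}

\noindent
Corollary \ref{cor:ML}.
\begin{proof}
Proposition \ref{prop:exact} gives \eqref{exact} conditionally on $s_1$, and hence unconditionally.

Let $\lambda\le1/4$. The test sizes satisfy $n_{2h}\ge\max(2,n_h/2)$. They equal 2 only if $n_h=3$ and $n_{1h}=1$, which has probability $3\lambda$. The sum of $N_h^2$ over these strata is therefore $O_p(\lambda M^2)$. By Lemma \ref{lem:CPS}, $E(\delta)\le C(\lambda+w_{\max}^{1/3})\to0$. By \eqref{close}, it remains to compare the normal limits.

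Write $\hat Y_2[f]$ and $\hat V_2[f]$ for the test-set estimators applied to a variable $f$. Let $f=\mu^*-\mu$ and $e^*=y-\mu^*$, so that $e=e^*+f$. By \eqref{Vh},
\[
0\le\hat V_2[f]\le C\sum_h(N_h/n_h)^2\sum_{i\in s_2\cap U_h}f_i^2 .
\]
Also $\Pr(i\in s_2\mid s_1)\le\Gamma n_h/N_h$. Hence $E(\hat V_2[f]\mid s_1)=o_p(M^2)$ by \eqref{learn}.

Replacing $\mu$ by $\mu^*$ changes the centre of the limits by $\sum_{U\setminus s_1}f_i-\hat Y_2[f]$. This has conditional mean zero and conditional variance $E(\hat V_2[f]\mid s_1)+O_p(\lambda M^2)$, so it is $o_p(M)$. The same replacement changes the standard error by at most $\hat V_2[f]^{1/2}=o_p(M)$, because $\hat V_2^{1/2}$ is a seminorm.

With $\mu^*$ in place of $\mu$, the centre differs from $\hat Y^*$ by $\sum_hW_h(\bar r_{2h}-\bar r_h)$. Here $r_i=e_i^*/a_i$, and $\bar r_{2h}$ is its test-set mean in stratum $h$. Given $s$, the terms are independent and centred, with total variance at most $C\sum_hN_h^2E(n_{1h})/n_h^2=C\lambda M^2$.

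Finally, removing one unit from both the sample and the stratum leaves $W_h$ unchanged, and changes \eqref{Vh} by $O(N_h^2/n_h^2)$. The same bound holds when $n_h=3$ and the estimator is set to zero. Thus $E|\hat V_2[e^*]-\hat V^*|\le C\lambda M^2$, which completes the proof.
\end{proof}

\section{Kernel bounds} \label{app:kernel}

Let $0<\varepsilon\le1$ and $\jb z=(1+z^2)^{1/2}$. Let $L$ denote quantities of the form $C\varepsilon^{-C}$, with $C$ absolute. Let $X$ have the density
\[
\kappa(z)=\frac1{2\pi}\Big\{\frac{1-\sin z}{(z-\pi/2)^2}+\frac{1+\sin z}{(z+\pi/2)^2}\Big\},
\]
which is the average of two shifted Fej\'er densities. Let $G$ be an independent standard normal variable. For $\sigma\ge0$, let $\kappa_\sigma$ and $F_\sigma$ be the density and distribution function of $\varepsilon X+\sqrt\sigma G$. Its characteristic function is
\[
\hat\kappa_\sigma(\omega)=(1-\varepsilon|\omega|)_+\cos(\pi\varepsilon\omega/2)\,e^{-\sigma\omega^2/2}.
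\]
For a smooth function $\psi(\omega,\nu)$ on $\mathbb R^2$, let $\|\psi\|_j$ be the largest modulus of its partial derivatives of order at most $j$ on the region $|\nu|\le|\omega|\le1/\varepsilon$. Define
\[
k_\psi(\lambda,z)=\frac1{2\pi}\int\hat\kappa_0(\omega)\psi(\omega,\lambda\omega)e^{\im\omega z}d\omega,\qquad I_\psi(t,z)=\int_0^1k_\psi(\lambda,z+\lambda t)\,d\lambda .
\]

\begin{lemma} \label{lem:kernel}
(a) For $0\le\sigma\le\pi$, we have $L^{-1}\le\jb z^2\kappa_\sigma(z)\le L$ for all $z$, and $|F_\sigma^{-1}(u)-F_0^{-1}(u)|\le L$ for all $u$.

(b) Each of $R=I_\psi$ and $R=tI_\psi$ tends to zero as $|z|\to\infty$ for fixed $t$. Moreover, $|R|\le L\|\psi\|_4$ and
\[
|\partial_tR|\le L\|\psi\|_4\jb{z+t}^{-2},\qquad |\partial_zR|\le L\|\psi\|_4\big(\jb{z+t}^{-2}+\jb z^{-2}\big).
\]
\end{lemma}

\begin{proof}
The function $\hat\kappa_0(\omega)\psi(\omega,\lambda\omega)$ is continuous, compactly supported and piecewise smooth. For $0\le\lambda\le1$, two integrations by parts give
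\begin{equation} \label{kbound}
|k_\psi(\lambda,z)|\le L\|\psi\|_2\jb z^{-2}.
\end{equation}
In particular, $\kappa_\sigma$ and $|\kappa_\sigma'|$ are at most $L\jb z^{-2}$. The two numerators in $\kappa$ add up to 2, so that $\kappa(z)\ge c\jb z^{-2}$. Rescaling, and restricting the convolution to $|G|\le1$, gives $\kappa_\sigma(z)\ge c\varepsilon\jb z^{-2}$. Finally, $|\partial_\sigma F_\sigma^{-1}(u)|\le\sup|\kappa_\sigma'/(2\kappa_\sigma)|\le L$. This proves (a).

For (b), write $P=\jb{z+t}^{-2}$ and $P_0=\jb z^{-2}$. The integral $\int_0^1\jb{z+\lambda t}^{-2}d\lambda$ is at most $C/\jb t$, which is at most $C\jb tP_0$ if $|z|\le2|t|$. If $|z|>2|t|$, it is at most $4P_0$. The two ends of the segment play the same role, so that \eqref{kbound} gives
\begin{equation} \label{Ibound}
|I_\psi|\le L\|\psi\|_2\jb t\min(P,P_0).
\end{equation}
We have $\partial_zI_\psi=I_{\im\omega\psi}$ and $\partial_tI_\psi=I_{\im\nu\psi}$. Write $\psi_\nu=\partial_\nu\psi$. Integrating the $\lambda$-derivatives of $k_\psi(\lambda,z+\lambda t)$ and of $\lambda k_\psi(\lambda,z+\lambda t)$ over $[0,1]$, we obtain
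\begin{align}
\partial_z(tI_\psi)&=tI_{\im\omega\psi}=k_\psi(1,z+t)-k_\psi(0,z)-I_{\omega\psi_\nu}, \label{ibp1}\\
\partial_t(tI_\psi)&=I_\psi+tI_{\im\nu\psi}=k_\psi(1,z+t)-I_{\nu\psi_\nu}. \label{ibp2}
\end{align}
It follows that
\[
|I_{\omega\psi}|\le L\|\psi\|_3(P+P_0)\qquad\text{and}\qquad|I_{\nu\psi}|\le L\|\psi\|_3P .
\]
Indeed, for $|t|\le1$ this follows from \eqref{Ibound}. For $|t|>1$, divide \eqref{ibp1} and \eqref{ibp2} by $t$, and use \eqref{kbound} and \eqref{Ibound}.

These are the derivative bounds for $R=I_\psi$. Applying them to $\psi_\nu$ on the right-hand sides of \eqref{ibp1} and \eqref{ibp2} gives those for $R=tI_\psi$. The limit as $|z|\to\infty$ follows from \eqref{Ibound}, and the bound on $|R|$ by integrating $\partial_zR$.
\end{proof}

\section{Dividing by the population total} \label{app:divide}

For $T\subset U$, write $\partial_T=\prod_{i\in T}\partial/\partial y_i$. Let $Q=(-3/4,3/4)^N$ and $Q_0=\{y\in Q:Y=0\}$. We use repeatedly the fact that a smooth function on $Q$ which vanishes on $Q_0$ is $Y$ times a smooth function.

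\begin{lemma} \label{lem:divide}
Let $N_h\ge4n_h\ge4$ for all $h$. Let $F(y)=\sum_sF_s(y_s)$ be a sum of smooth functions on $Q$, over sets $s$ with $|s\cap U_h|\le n_h$ for all $h$. If $F=0$ on $Q_0$, then $g=F/Y$ satisfies $\partial_Tg\equiv0$ on $Q$, for every $T\subset U_h$ with $|T|=n_h$.
\end{lemma}

\begin{proof}
Fix $h$, let $k=n_h$, and write $g_T=\partial_Tg$ for the $k$-subsets $T$ of $U_h$. For $S\subset U_h$ with $|S|=k+1$ and $j\in S$, we have
\begin{equation} \label{leibniz}
0=\partial_SF=Y\,\partial_jg_{S\setminus j}+\sum_{i\in S}g_{S\setminus i}.
\end{equation}
We first show that each $g_T$ vanishes to infinite order on $Q_0$. On $Q_0$, the sums in \eqref{leibniz} are all zero. Expanding the squares gives the standard identity, over subsets of $U_h$,
\[
\sum_{|S|=k+1}\Big(\sum_{i\in S}g_{S\setminus i}\Big)^2=(N_h-2k)\sum_{|T|=k}g_T^2+\sum_{|S|=k-1}\Big(\sum_{i\in U_h\setminus S}g_{S\cup i}\Big)^2 .
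\]
Hence all $g_T$ vanish on $Q_0$. (This is the full rank of inclusion matrices; Gottlieb, 1966.)

Suppose $g_T=Y^mf_T$ for all $T$, with $m\ge1$ and $f_T$ smooth. Dividing \eqref{leibniz} by $Y^m$ and letting $Y\to0$ gives
\[
mf_{S\setminus j}+\sum_{i\in S}f_{S\setminus i}=0\qquad\text{on } Q_0 .
\]
Summing over $j\in S$ shows that the sum is zero, and so each $f_{S\setminus j}$ is zero on $Q_0$. By induction, $g_T$ is divisible by every power of $Y$.

Next, fix $T$ and consider
\[
\Psi=Y^{k+1}g_T=\sum_{T'\subset T}(-1)^{k-|T'|}(k-|T'|)!\;Y^{|T'|}\,\partial_{T'}F .
\]
All its derivatives vanish on $Q_0$. It is a sum of functions of at most $n+k\le N/2$ coordinates each, so that $\partial_S\Psi\equiv0$ for all $S\subset U$ with $|S|>N/2$.

Suppose $|S|\le N/2$ and $\partial_{S\cup j}\Psi\equiv0$ for all $j\notin S$. Then $\partial_S\Psi$ depends only on $y_S$. Any $y_S$ can be completed to a point of $Q_0$, by setting the other coordinates to $-\sum_{i\in S}y_i/(N-|S|)$. Hence $\partial_S\Psi\equiv0$. Downward induction on $|S|$ gives $\Psi\equiv0$, and so $g_T\equiv0$ by continuity.
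\end{proof}

\end{document}
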